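# Scattering plateaus and the entropy of intermittent processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized second-order scattering moments are used to measure intermittency. We ask what they imply about the scaling exponents $\zeta(q)$ of a process when no model is assumed, supposing only that $\zeta$ is finite near $1$ and differentiable at $1$. For compactly supported wavelets and polynomially mixing increments, the codimension $\gamma=\zeta(1)-\zeta'(1)$ is positive if and only if the energy of these moments grows linearly with the number of octaves. Let $K$ be their mean height over the inertial range. For ergodic processes whose moments are negligible outside this range, we determine the closure of the set of possible pairs $(K,\gamma)$. It is convex, and its lower boundary is quadratic at the origin. For the Cauchy wavelet with continuous scales, the least codimension is asymptotic to $K^2/\Sigma^2$, where $\Sigma^2$ is the constant which governs the maximal dimension of quasicircles. For Schwartz wavelets and ergodic processes, a uniform decay of slope $-s$, with $0<s<1$, makes $\zeta$ linear on $(0,1+s)$. This range cannot be enlarged in general.

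## 1. Introduction

Intermittency is measured in two different ways. The multifractal formalism compares wavelet moments of different degrees $q$, through their scaling exponents $\zeta(q)$. The scattering transform [10] only uses moments of degree one, and applies a second wavelet transform to the modulus of the first. Bruna, Mallat, Bacry and Muzy [3] found that the resulting normalized second-order moments decay like a power of the scale ratio for fractional Brownian motions and stable Lévy processes. They reach a positive plateau for Poisson processes and for multifractal random measures [2]. Later work treats transforms of Gaussian processes [8, 9], generalized Poisson processes [13] and self-similar models [11].

These results start from a model and compute its moments. Data analysis goes the other way. If a plateau is observed, must the process be multifractal, and by how much? Can a multifractal have no plateau? What does a negative slope guarantee? The only model-free answer that we know is an inequality in [3, Section 2.3]. It gives $\zeta(2)<2\zeta(1)$ if the energy of the second-order moments grows like a power of the inverse scale. We shall see that such a growth never occurs when these two exponents are finite.

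This paper shows that the relevant quantity is the entropy of the wavelet modulus, and hence the tangent of $\zeta$ at $q=1$. Several tools come from elsewhere. Entropy bounds for Haar martingale differences are classical; see [12, Proposition 27] for an estimate of this type. We cut scales into blocks as in the local entropy averages of [6]. Hedenmalm [4] bounds the gradient of a positive harmonic function by its entropy, which is the analytic content of the inequality $\gamma\ge K^2$ for the Cauchy wavelet. Ivrii [7] uses a localization in scale to show that the asymptotic variance $\Sigma^2$ of [1] governs the dimension of quasicircles. Our weak intermittency theorem is an entropy counterpart of his result, for a general wavelet.

Section 2 proves the entropy bounds and derives a necessary and sufficient condition for multifractality at $q=1$. Section 3 determines which codimensions are compatible with a given plateau, and computes the sharp constant for small plateaus. Section 4 studies moments which decay with a negative slope. Longer proofs are in the appendices.

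**Notation.** Scale indices belong to a set $\Lambda$, which is $\mathbb Z$ for dyadic scales or $\mathbb R$ for continuous scales. In the second case, a sum over the scale index $k$ denotes a Lebesgue integral. We write $g_k(t)=2^{-k}g(2^{-k}t)$ for a dilated filter, $g^*(t)=\overline{g(-t)}$, and $\mathbb T=\mathbb R/\mathbb Z$. Positive constants $c,C$ may change from line to line, and $a\simeq b$ means that $c\le a/b\le C$.

## 2. Entropy of intermittent processes

Second-order scattering moments are compared with an entropy at each fixed scale. The growth of this entropy across scales then gives a criterion for multifractality.

### 2.1. Scattering moments and scaling exponents

Throughout, $\psi$ is a complex $\mathbf C^1$ function with $\int\psi=0$ and $|\psi(t)|+|\psi'(t)|\le C(1+t^2)^{-1}$. Its Fourier transform $\Psi$ satisfies, for some $A>0$ and all $\omega\neq0$,

$$\frac12\sum_k\big(|\Psi(2^k\omega)|^2+|\Psi(-2^k\omega)|^2\big)=A.\tag{1}$$

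The setting of [3] has $\Lambda=\mathbb Z$ and $A=1$.

A process $X$ is either a stationary random measure of finite intensity, or a real measurable process with stationary increments such that $\sup_{|t|\le1}\mathbf E|X(t)-X(0)|<\infty$. We suppose that $X\star\psi_j$ converges absolutely in mean, which is automatic if $t\psi(t)$ is integrable. Following [3], set

$$\overline SX(j)=\mathbf E|X\star\psi_j|,\qquad \widetilde X_j=\frac{|X\star\psi_j|}{\overline SX(j)},\qquad \widetilde SX(j,k)=\overline S\widetilde X_j(k)=\mathbf E|\widetilde X_j\star\psi_k|.$$

We always assume that first-order moments decay at most like a power: for some $B>0$ and all sufficiently negative $j$,

$$\overline SX(j)\ge 2^{Bj}.\tag{2}$$

The process $\widetilde X_j$ is stationary, nonnegative and of mean one, so $\widetilde SX(j,k)\le\|\psi\|_1$. Let

$$\tau(q)=\limsup_{j\to-\infty}|j|^{-1}\log_2\mathbf E(\widetilde X_j^{\,q}).$$

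We call $X$ *regular* if $\tau$ is finite near $1$ and differentiable at $1$. Its *codimension* is then $\gamma=\tau'(1)$. If $\mathbf E|X\star\psi_j|^q\simeq2^{j\zeta(q)}$, then

$$\tau(q)=q\zeta(1)-\zeta(q),\qquad \gamma=\zeta(1)-\zeta'(1).$$

This is the codimension of the mean of [14]. With a compactly supported wavelet, it equals $1$ for a Poisson process and $\lambda^2/2$ for a log-normal cascade of intermittency $\lambda^2$. It vanishes for a self-similar process having a finite moment of degree larger than one.

For $Y\ge0$ of mean one, let $\operatorname{Ent}(Y)=\mathbf E\,\Phi(Y)$ with $\Phi(x)=x\log_2x$. Jensen's inequality for the probability $Y\,d\mathbf P$ gives $(q-1)\operatorname{Ent}(Y)\le\log_2\mathbf E(Y^q)$. Hence, for $q'<1<q$,

$$\frac{\tau(q')}{q'-1}\le\liminf_{j\to-\infty}\frac{\operatorname{Ent}(\widetilde X_j)}{|j|}\le\limsup_{j\to-\infty}\frac{\operatorname{Ent}(\widetilde X_j)}{|j|}\le\frac{\tau(q)}{q-1}.\tag{3}$$

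In particular, $\operatorname{Ent}(\widetilde X_j)/|j|\to\gamma$ when $X$ is regular.

Three elementary estimates are used repeatedly. Let $\nu$ be a signed measure of zero mass and total variation $\|\nu\|$, carried by an interval of length $\ell$. Let $g$ be an integrable function of total variation $\|g'\|$, on $\mathbb R$ or on $\mathbb T$. Then

$$\|\nu\star\psi_k\|_1\le C\min(1,\ell2^{-k})\,\|\nu\|,\tag{4}$$

$$\|g\star\psi_k\|_1\le C\big(2^k\|g\|_1\|g'\|\big)^{1/2},\tag{5}$$

$$\int_{|t|>x}|\psi_k(t)|\,dt\le C\min(1,2^k/x).\tag{6}$$

The first follows from $\|\psi(\cdot-u)-\psi\|_1\le|u|\,\|\psi'\|_1$. The second follows from $\int\psi=0$ and $\|g(\cdot-u)-g\|_1\le(2|u|\,\|g\|_1\|g'\|)^{1/2}$. The third follows from the decay of $\psi$.

### 2.2. Entropy bounds

Applied to $Y=\widetilde X_j$, the next theorem places the entropy between the sum of the squared second-order moments and the sum of these moments.

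**Theorem 2.1.** *Let $Y\ge0$ be a measurable stationary process of mean one and finite entropy. There are constants depending only on $\psi$ and $\Lambda$ such that*

$$c\sum_k\overline SY(k)^2\le\operatorname{Ent}(Y)$$

*and, if $Y$ is ergodic,*

$$\operatorname{Ent}(Y)\le C\sum_k\overline SY(k).$$

*Proof.* Let $\phi=\mathbf 1_{[0,1)}$ and $h=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. For $m\in\mathbb Z$, set $Y_m=Y\star\phi_m$, $D_m=Y\star h_m$ and $d_m=\mathbf E|D_m|$. Then $Y_m+D_m=Y_{m-1}$, and $Y_m-D_m$ is a translate of $Y_{m-1}$. Stationarity gives

$$\operatorname{Ent}(Y_{m-1})-\operatorname{Ent}(Y_m)=\mathbf E\big(Y_m\,\eta(D_m/Y_m)\big),\qquad \eta(x)=\tfrac12\big(\Phi(1+x)+\Phi(1-x)\big).$$

On $[-1,1]$ we have $x^2/2\le\eta(x)\le|x|$. The Cauchy–Schwarz inequality gives $\mathbf E(D_m^2/Y_m)\ge d_m^2$, so

$$d_m^2/2\le\operatorname{Ent}(Y_{m-1})-\operatorname{Ent}(Y_m)\le d_m.\tag{7}$$

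The variables $\Phi(Y_m)$ are bounded below, and bounded above by the uniformly integrable family $\Phi(Y)\star\phi_m$. Thus $\operatorname{Ent}(Y_m)\to\operatorname{Ent}(Y)$ as $m\to-\infty$. If $Y$ is ergodic, then also $\operatorname{Ent}(Y_m)\to0$ as $m\to\infty$. Summing (7) proves both inequalities with $d_m$ in place of $\overline SY(k)$.

By (4) and (5), the $\mathbf L^1$ norms of $h_m^*\star\psi_k$ and $\psi_k^*\star h_m$ are at most $C2^{-|m-k|/2}$. The expansions

$$\psi_k=\sum_mh_m\star h_m^*\star\psi_k,\qquad h_m=A^{-1}\operatorname{Re}\sum_k\psi_k\star\psi_k^*\star h_m$$

therefore converge absolutely in $\mathbf L^1$. They are checked on Fourier transforms, using (1) and $\sum_m|\widehat h(2^m\omega)|^2=1$. Convolving with $Y$ gives

$$\overline SY(k)\le C\sum_m2^{-|m-k|/2}d_m,\qquad d_m\le C\sum_k2^{-|m-k|/2}\,\overline SY(k).\tag{8}$$

These kernels are bounded for the $\ell^1$ and $\ell^2$ norms, which proves the theorem. ∎

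The inequality of [3] reads $\mathbf E(\widetilde X_j^2)\ge1+\sum_k\widetilde SX(j,k)^2$. Theorem 2.1 gives an exponential bound, for every $q>1$:

$$\log_2\mathbf E(\widetilde X_j^{\,q})\ge c\,(q-1)\sum_k\widetilde SX(j,k)^2.$$

If $\tau(q)$ is finite for one $q>1$, the second-order energy is thus $O(|j|)$. It cannot grow like a power of $2^{-j}$.

### 2.3. A criterion for multifractality

A linear growth in $|j|$ is therefore the fastest possible. Under a weak mixing condition, it occurs exactly when the codimension is positive. No self-similarity is needed.

**Theorem 2.2.** *Suppose that $\psi$ has compact support and that $X$ is regular. Suppose that the increments of $X$, or $X$ itself if it is a measure, have strong mixing coefficients $O(t^{-\delta})$ for some $\delta>0$. Then, as $j\to-\infty$,*

$$\sum_k\widetilde SX(j,k)^2\simeq|j|\quad\text{if }\gamma>0,\qquad\qquad\sum_k\widetilde SX(j,k)^2=o(|j|)\quad\text{if }\gamma=0.$$

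*Proof.* Both upper bounds follow from (3) and Theorem 2.1. For the lower bound, we show that only $O(|j|)$ scales contribute. Let $Y=\widetilde X_j$.

The derivative of $X\star\psi_j$ is $2^{-j}X\star(\psi')_j$, whose mean modulus is at most $C2^{-j}$. By (2), $\mathbf E|Y(t)-Y(0)|\le C|t|\,2^{(1+B)|j|}$. Hence

$$\overline SY(k)\le C2^{k+(1+B)|j|}.$$

We may take $\delta<1$. Choose $q>1$ with $\mathbf E(Y^q)\le2^{C|j|}$, and let $Z=\min(Y,x)$. The covariance of $Z$ at lag $t$ is at most $Cx^2|t|^{-\delta}$ in absolute value, so $\mathbf E|Z\star\psi_k|^2\le Cx^22^{-\delta k}$. Moreover, $\mathbf E(Y-Z)\le x^{1-q}\mathbf E(Y^q)$. Taking $x=2^{\delta k/4}$ gives

$$\overline SY(k)\le C2^{-\delta k/4}+C2^{C|j|-(q-1)\delta k/4}.$$

For a large constant $B'$, the scales $|k|>B'|j|$ thus contribute $o(1)$ to $\sum_k\overline SY(k)$. Since $Y$ is mixing, Theorem 2.1 and the Cauchy–Schwarz inequality give

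$$(\gamma+o(1))\,|j|\le C\,|j|^{1/2}\Big(\sum_k\overline SY(k)^2\Big)^{1/2}+o(1).\qquad∎$$

The mixing condition holds whenever increments are independent beyond an integral scale. This covers Lévy processes, multifractal random measures and multifractal random walks.

## 3. Scattering plateaus

We now look for the exact relation between the height of a plateau and the codimension. Sections 3.1 and 3.2 apply to every wavelet of Section 2.1. Section 3.3 specializes to the Cauchy wavelet.

### 3.1. Admissible plateaus and codimensions

The *plateau* of $X$ is the mean height of its second-order moments over the inertial range $[j,0)$:

$$K=\liminf_{j\to-\infty}\frac1{|j|}\sum_{j\le k<0}\widetilde SX(j,k).$$

For the cascades of [3, Theorem 4.2], it is the limit $\widetilde K$ found there. We call $X$ *confined* if $\widetilde X_j$ is ergodic for all sufficiently negative $j$, and

$$\sum_{k\notin[j,0)}\widetilde SX(j,k)=o(|j|).$$

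Let $\mathcal R$ be the closure of the set of pairs $(K,\gamma)$ of all regular confined processes, and let

$$I(K)=\min\{\gamma:(K,\gamma)\in\mathcal R\}.$$

We compare $\mathcal R$ with sets computed in finite dimension. Let $V_n$ be the space of real functions of zero integral which vanish outside $[0,1)$ and are constant on the dyadic intervals of length $2^{-n}$. Let $F_n=\{f\in V_n:f\ge-1\}$. On $V_n$ and $F_n$ respectively, define

$$N(f)=\sum_k\|f\star\psi_k\|_1,\qquad e(f)=\int_0^1\Phi(1+f).$$

Let $\mathcal R_n$ be the convex hull of $\{(N(f)/n,\,e(f)/n):f\in F_n\}$.

**Theorem 3.1.** *The Hausdorff distance between $\mathcal R$ and $\mathcal R_n$ is at most $C/n$. The set $\mathcal R$ is a compact convex subset of $[0,\|\psi\|_1]\times[0,1]$ which contains $(0,0)$ and $(\|\psi\|_1,1)$. Every regular process, confined or not, satisfies*

$$\gamma\ge I(K).$$

Appendix A gives the proof. The points of $\mathcal R$ are approached by periodic multiplicative cascades with a random shift. These processes are ergodic but not mixing, and their second-order moments may oscillate across scales. Optimality is therefore a statement about the mean height $K$.

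The function $I$ is convex and nonnegative, with $I(0)=0$, so it is nondecreasing. By (3), a regular process with scaling exponents satisfies

$$\zeta(q)\le q\zeta(1)-(q-1)I(K)\qquad\text{for }q>1.$$

The upper boundary of $\mathcal R$ has linear order. It lies above $K/\|\psi\|_1$ by convexity, and below $CK$ by Theorem 2.1.

### 3.2. Weak intermittency

The lower boundary is quadratic at the origin. Its coefficient depends on how nearly constant a wavelet modulus can be, in time and in scale together. Let

$$\sigma_n=\sup\Big\{\sum_{-n\le k<0}\|g\star\psi_k\|_{\mathbf L^1(\mathbb T)}:\ g\text{ real},\ \|g\|_{\mathbf L^2(\mathbb T)}\le1\Big\}.$$

The Cauchy–Schwarz inequality and (1) give $\sigma_n^2\le An$.

**Theorem 3.2.** *The limit $\kappa=\lim_{n\to\infty}\sigma_n^2/(An)$ exists and belongs to $(0,1]$. As $K\to0$,*

$$I(K)=(1+o(1))\,\frac{K^2}{2A\kappa\ln2}.$$

Appendix B gives the proof. In particular, $I(K)>0$ for every $K>0$. For a log-normal cascade with $\lambda\to0$, we get $K\le(1+o(1))\lambda\sqrt{A\kappa\ln2}$. The linear dependence on $\lambda$ reported in [3] is thus the largest order which any process of the same codimension can have.

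### 3.3. The Cauchy wavelet

Let $\Lambda=\mathbb R$ and

$$\psi(t)=\frac1{\pi(1-it)^2},\qquad\Psi(\omega)=2\omega e^{-\omega}\mathbf 1_{\omega>0}.\tag{9}$$

Then $\|\psi\|_1=1$ and $2A\ln2=1$. Let $P$ be the Bergman projection of the unit disk. The universal asymptotic variance is

$$\Sigma^2=\sup_{\|\mu\|_\infty\le1}\ \limsup_{r\to1}\ \frac{\int_0^1|P\mu(re^{2\pi it})|^2\,dt}{\ln\frac1{1-r^2}}.$$

It is known that $\Sigma^2\ge0.87913$ [1] and $\Sigma^2<1$ [5]. The largest dimension of a $k$-quasicircle is $1+\Sigma^2k^2+o(k^2)$ as $k\to0$ [7]. The same constant gives the least codimension which can produce a small plateau.

**Theorem 3.3.** *For the wavelet (9) with continuous scales,*

$$\mathcal R=\{(K,\gamma):\ 0\le K\le1,\ I(K)\le\gamma\le K\}.$$

*Moreover, $I(K)>K^2$ for $0<K<1$, and*

$$I(K)=(1+o(1))\,K^2/\Sigma^2\qquad\text{as }K\to0.$$

Appendix C gives the proof. For this wavelet, every regular confined process satisfies $K^2\le\gamma\le K$. The lower bound is an equality only if $\gamma=0$ or $\gamma=1$. A circular complex Gaussian variable $W$ has $(\mathbf E|W|)^2/\mathbf E|W|^2=\pi/4<\Sigma^2$. The fluctuations which are extremal for $\kappa$ thus have a flatter wavelet modulus than Gaussian noise.

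## 4. Decaying scattering moments

A negative slope gives more than $\gamma=0$. It forces the scaling exponents to be linear on an explicit interval.

**Theorem 4.1.** *Let $\psi$ be a Schwartz function and $0<s<1$. Suppose that, for all sufficiently negative $j$, the process $\widetilde X_j$ is ergodic and*

$$\widetilde SX(j,j+l)\le C2^{-sl}\qquad\text{for all }l\ge0,\tag{10}$$

*with $C$ independent of $j$. Then $\tau(q)=0$ for $0<q<1+s$. In particular, these wavelet moments are finite at fine scales, and $\zeta(q)=q\zeta(1)$ on this interval whenever the exponents exist.*

Appendix D gives the proof. For stable Lévy processes, the slope found in [3] has $s=1-1/\alpha$, and moments are finite up to the larger degree $\alpha=1/(1-s)$. This relation does not extend to other processes. We prove that $1+s$ is optimal for one family of wavelets.

**Proposition 4.2.** *Let $\Lambda=\mathbb Z$. Let $\Psi$ be smooth, compactly supported in $(0,\infty)$, equal to $\sqrt2$ on an interval $[\omega_0-\varepsilon,\omega_0+\varepsilon]$, and such that (1) holds with $A=1$. For all $s,H\in(0,1)$, there is a process $X$ with stationary increments which satisfies the hypotheses of Theorem 4.1, with*

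$$\{X(2t)\}_t\stackrel d=\{2^HX(t)\}_t\qquad\text{and}\qquad\mathbf E|X\star\psi_j|^{1+s}=\infty\ \text{ for all }j.$$

*Proof.* Let $(t_m)$ be a stationary renewal process whose gaps $L_m=t_{m+1}-t_m$ have the law $\mathbf P(L>x)=x^{-1-s}$ for $x\ge1$. Let $g\ge0$ be a Schwartz function of integral one, with spectrum in $[-\varepsilon,\varepsilon]$. The process $Y=\sum_mL_m\,g(\cdot-t_m)$ is ergodic, has mean one, and satisfies $\mathbf E|Y'|<\infty$. Campbell's formula gives

$$\mathbf E(Y^{1+s})\ge\mathbf E\sum_m\big(L_mg(-t_m)\big)^{1+s}=c\,\mathbf E(L^{1+s})=\infty.$$

Each burst is compensated by the gap which follows it:

$$Y-1=g\star\sum_m\big(L_m\delta_{t_m}-\mathbf 1_{[t_m,t_{m+1})}\big).$$

By (4), $\overline SY(l)\le C\,\mathbf E\big(L\min(1,L2^{-l})\big)\le C2^{-sl}$ for $l\ge0$.

Let $Z^{(m)}$ be independent copies of $Y(t)\cos(\omega_0t+\theta)$, where $\theta$ is an independent uniform phase. Set

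$$X(t)=\sum_{m\in\mathbb Z}2^{mH}\big(Z^{(m)}(2^{-m}t)-Z^{(m)}(0)\big).$$

The mean moduli of the terms add up to at most $C\sum_m2^{mH}\min(1,2^{-m}|t|)\le C|t|^H$. The process has stationary increments and the stated scaling. By (1), $\Psi$ vanishes on all other dyadic dilations of $[\omega_0-\varepsilon,\omega_0+\varepsilon]$, so only the term $m=j$ contributes to $X\star\psi_j$. Thus $|X\star\psi_j|$ has the law of $2^{jH-1/2}Y(2^{-j}\cdot)$, which proves the proposition. ∎

For $s=H=1/2$, this process has the first-order slope of Brownian motion, and its second-order moments decay at least as fast as the Brownian ones. Its variance is nevertheless infinite, so a Gaussian rate of decay does not exclude heavy tails.

The turbulence and Euro-Bund data of [3] have slopes close to $-0.2$, over a finite range of scales. If such a decay persisted in the sense of Theorem 4.1, then $\zeta$ would be linear up to $q=1.2$. This would exclude every model of positive codimension, and not only the cascades tested there.

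## Appendix A. Proof of Theorem 3.1

Constants $C$ in Appendices A and B depend only on $\psi$ and $\Lambda$. Constants $C'$ may also depend on the cascade under study.

### A.1. Blocks of scales

For $f\in V_n$, the quantity $N(f)$ is the integral of $|f\star\psi_k(t)|$ over $(t,k)\in\mathbb R\times\Lambda$. Let $R(f)$ be the part of this integral which lies outside the box $[0,1)\times[-n,0)$. We claim that

$$R(f)\le C\int_0^1|f(t)|\,w(t)\,dt,\qquad w(t)=1+|\ln t|+|\ln(1-t)|.\tag{11}$$

The scales $k\ge0$ contribute at most $C\|f\|_1$ by (4). So do the scales $k<-n$, by (5), since $\|f'\|\le2^{n+1}\|f\|_1$. For the remaining scales and $t\notin[0,1)$, apply (6) at each point $u$ of the support, with $x=\min(u,1-u)$. The claim follows from $\sum_{k<0}\min(1,2^k/x)\le Cw(u)$.

Let $\mu$ be a random positive measure whose law is invariant under integer translations, with $\mathbf E\mu([0,1))=1$. Write $\|Z\|=\mathbf E\int_0^1|Z|$. Dyadic intervals of length $2^{-nm}$ are said to have level $m$. Let $P_m\mu$ be the function equal to $\mu(Q)/|Q|$ on each interval $Q$ of level $m$.

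On such an interval, $P_{m+1}\mu/P_m\mu$ is a rescaled copy of $1+f_Q$ for some $f_Q\in F_n$. We set $f_Q=0$ if $\mu(Q)=0$. Define a probability measure on $F_n$ by

$$\nu_r=\frac1r\sum_{m=0}^{r-1}\mathbf E\sum_{\substack{Q\subset[0,1)\\ \text{level }m}}\mu(Q)\,\delta_{f_Q}.$$

**Lemma A.1.** *For all $n,r\ge1$,*

$$\mathbf E\int_0^1\big(\Phi(P_r\mu)-\Phi(P_0\mu)\big)=r\int e\,d\nu_r,\tag{12}$$

$$r\int(N-2R)\,d\nu_r-C\le\sum_{-nr\le k<0}\|\mu\star\psi_k\|\le r\int N\,d\nu_r+C.\tag{13}$$

*Proof.* For $Q$ of level $m$, the integral of $\Phi(P_{m+1}\mu)-\Phi(P_m\mu)$ over $Q$ equals $\mu(Q)e(f_Q)$. Summing gives (12).

Let $\Delta_Q=(P_{m+1}\mu-P_m\mu)\mathbf 1_Q$. Then

$$\mu=P_0\mu+\sum_{\text{level}(Q)<r}\Delta_Q+(\mu-P_r\mu).$$

By invariance, the mean of a sum over all $Q$ of integrals on $[0,1)$ equals the mean of the sum over $Q\subset[0,1)$ of integrals on $\mathbb R$. Hence (5) and (4) give

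$$\|P_0\mu\star\psi_k\|\le C2^{k/2},\qquad\|(\mu-P_r\mu)\star\psi_k\|\le C2^{-nr-k}.$$

These two terms contribute at most $C$ to (13).

The integral of $|\Delta_Q\star\psi_k(t)|$ over $\mathbb R\times\Lambda$ is $\mu(Q)N(f_Q)$, which gives the upper bound. The part lying outside the box $\Gamma_Q=Q\times[-n(m+1),-nm)$ is $\mu(Q)R(f_Q)$. These boxes tile $\mathbb R\times[-nr,0)$. On this strip,

$$\Big|\sum_Q\Delta_Q\star\psi_k\Big|\ge\sum_Q|\Delta_Q\star\psi_k|\,\big(\mathbf 1_{\Gamma_Q}-\mathbf 1_{\Gamma_Q^c}\big).$$

Integration gives the lower bound. ∎

**Lemma A.2.** *If $X$ is regular, then for each $n$ there is a probability measure $\nu$ on $F_n$ such that*

$$K\le\frac1n\int N\,d\nu\le K+\frac Cn,\qquad\frac1n\int e\,d\nu\le\gamma.$$

*The last inequality is an equality if $X$ is confined.*

*Proof.* Apply Lemma A.1 to $\mu=Y\,dt$, with $Y=\widetilde X_j$ and $r=\lfloor|j|/n\rfloor$. By stationarity, intervals of equal length have equal mean mass. Thus $\int(1+f(t))\,d\nu_r(f)=1$ for every $t\in[0,1)$. It follows that $\int|f(t)|\,d\nu_r(f)\le2$, and (11) gives $\int R\,d\nu_r\le C$.

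With the notation of Section 2.2, the left side of (12) is $\operatorname{Ent}(Y_{-nr})-\operatorname{Ent}(Y_0)$. This is at most $\operatorname{Ent}(Y)$. If $X$ is confined, (7) and (8) bound the difference by

$$\sum_{m\notin(-nr,0]}d_m\le C\sum_{k\notin[j,0)}\overline SY(k)+Cn=o(|j|).$$

The scales $j\le k<-nr$ contribute at most $n\|\psi\|_1$ to the sum which defines $K$. Divide (12) and (13) by $nr$, and let $j\to-\infty$ along a sequence which realizes $K$. Since $F_n$ is compact, a subsequence of $\nu_r$ converges weakly. Its limit has the required properties. ∎

### A.2. Construction of cascades

**Lemma A.3.** *For any $f_0,\dots,f_{p-1}\in F_n$, there is $(K,\gamma)\in\mathcal R$ such that*

$$\gamma=\frac1{np}\sum_me(f_m),\qquad\frac1{np}\sum_m(N-2R)(f_m)\le K\le\frac1{np}\sum_mN(f_m).$$

*Proof.* Extend the sequence $f_m$ periodically. Let $a_m\in\{0,\dots,2^n-1\}$ be independent digits, with $\mathbf P(a_m=a)=2^{-n}(1+f_m(a2^{-n}))$, and let $W_m(z)=\mathbf E(z^{a_m})$.

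We may assume that $f_m>-1$ and that no $W_m$ vanishes at a root of unity. Indeed, this excludes countably many proper affine subspaces, the set $\mathcal R$ is closed, and $N,R,e$ are continuous.

Let $M$ be the law of $\sum_{m\ge0}a_m2^{-n(m+1)}$, extended to $\mathbb R$ with period one. It has no atoms. Let $X$ be its translation by a uniform variable on $[0,1]$. This is an ergodic stationary random measure, whose moments are integrals over $\mathbb T$. Put $b=2^{np}$.

*First-order moments are bounded below.* The Fourier coefficients

$$\widehat M(l)=\prod_{m\ge0}W_m\big(e^{-2\pi il2^{-n(m+1)}}\big)$$

never vanish, because the product converges absolutely and has no zero factor. They satisfy $\widehat M(bl)=\widehat M(l)$.

Fix an interval $J$ on which $|\Psi|\ge c$. For $j$ sufficiently negative, choose an integer $a\ge0$ with $2\pi b^a2^j\in(|J|/b,|J|]$, and then an integer $l$ with $2\pi lb^a2^j\in J$. This $l$ belongs to a finite set independent of $j$. Considering the Fourier coefficient of index $lb^a$ gives

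$$\overline SX(j)=\|M\star\psi_j\|\ge c\,|\widehat M(l)|\ge1/C'.\tag{14}$$

*The process is regular.* If $2^{-n(r+1)}<2^j\le2^{-nr}$, then

$$|M\star\psi_j(t)|\le C'\sum_{a\in\mathbb Z}(1+a^2)^{-1}P_rM(t+a2^{-nr}).$$

Use Minkowski's inequality for $q\ge1$, and the subadditivity of $x^q$ for $1/2<q<1$. With a constant depending on $q$, this gives

$$\mathbf E|X\star\psi_j|^q\le C'\int_0^1(P_rM)^q=C'\prod_{m<r}\int_0^1(1+f_m)^q.$$

Together with (14), it shows that

$$\tau(q)\le\tau_0(q):=\frac1{np}\sum_{m<p}\log_2\int_0^1(1+f_m)^q.$$

For $q'<1<q$, (3) now yields

$$\frac{\tau_0(q')}{q'-1}\le\frac{\tau(q')}{q'-1}\le\frac{\tau(q)}{q-1}\le\frac{\tau_0(q)}{q-1}.$$

Thus $X$ is regular and $\gamma=\tau_0'(1)$, which is the announced value.

*The process is confined.* For $k\ge0$, apply (4) to $\widetilde X_j-1$ on each period. This gives $\widetilde SX(j,k)\le C2^{-k}$. By (14), the variation of $\widetilde X_j$ over a period is at most $C'2^{-j}$. Hence (5) gives $\widetilde SX(j,k)\le C'2^{(k-j)/2}$ for $k<j$.

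*The wavelet modulus follows the cascade.* Let $j<k\le0$. Choose $\ell=b^{-a}$, with $a\ge0$ an integer, within a factor $b$ of $2^{(j+k)/2}$. Over the dyadic intervals $Q$ of length $\ell$ we have $M=\sum_QM(Q)M_Q$, where $M_Q$ is the affine image on $Q$ of $M|_{[0,1)}$. The numbers

$$\rho=\int_{\mathbb R}|M_Q\star\psi_j|,\qquad\varepsilon=\int_{\mathbb R\setminus Q}|M_Q\star\psi_j|$$

do not depend on $Q$. Since $M$ has no atoms, (6) and dominated convergence show that $\varepsilon\to0$ as $2^j/\ell\to0$.

Consider the periodic measure $\upsilon=|M\star\psi_j|\,dt-\rho M$. The triangle inequality gives

$$|\upsilon(Q)|\le\varepsilon M(Q)+\sum_{Q'\ne Q}M(Q')\int_Q|M_{Q'}\star\psi_j|,$$

so $\sum_{Q\subset[0,1)}|\upsilon(Q)|\le2\varepsilon$. In particular, $|\overline SX(j)-\rho|\le2\varepsilon$.

The total variation of $\upsilon$ over a period is at most $2\|\psi\|_1$. On each $Q$, split $\upsilon$ into an atom of mass $\upsilon(Q)$ and a measure of zero mass. Then (4) gives $\|\upsilon\star\psi_k\|\le C(\varepsilon+\ell2^{-k})$. Dividing by $\overline SX(j)$ and using (14), we obtain

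$$\big|\widetilde SX(j,k)-\|M\star\psi_k\|\big|\le C'(\varepsilon+\ell2^{-k}).$$

This tends to zero uniformly as $k-j\to\infty$. Therefore

$$K=\liminf_{j\to-\infty}|j|^{-1}\sum_{j\le k<0}\|M\star\psi_k\|.$$

We conclude by applying (13) to $\mu=M$, for which $f_Q=f_m$ at level $m$. ∎

### A.3. End of the proof

For $f\in F_n$ we have $\|f\|_1\le2$ and $e(f)\le n$. The proof of (11) then gives $N(f)\le2n\|\psi\|_1+C$. The sets $\mathcal R_n$ are thus compact and uniformly bounded. By Lemma A.2, each point of $\mathcal R$ is within $C/n$ of $\mathcal R_n$.

For the converse, we move the mass away from the endpoints. Given $f\in F_n$, let

$$f^\#(t)=4f(4t-1)+4\,\mathbf 1_{[1/4,1/2)}(t)-\mathbf 1_{[0,1)}(t).$$

Then $f^\#\in F_{n+2}$ and $e(f^\#)=e(f)+2$. The dilation invariance of $N$ gives $|N(f^\#)-N(f)|\le C$, and (11) gives $R(f^\#)\le C$. Equally weighted averages of finitely many points $(N(f_m)/n,e(f_m)/n)$ are dense in $\mathcal R_n$. Lemma A.3, applied to the $f_m^\#$, gives a point of $\mathcal R$ within $C/n$ of each such average.

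This proves the bound on the Hausdorff distance. Being a closed limit of bounded convex sets, $\mathcal R$ is compact and convex. It lies in the stated rectangle because $K\le\|\psi\|_1$ and $e(f)\le n$.

The choice $f=0$ gives the point $(0,0)$. The choice $f=2^n\mathbf 1_{[0,2^{-n})}-\mathbf 1_{[0,1)}$ has $e(f)=n$. By (4) and (5), it satisfies $\|f\star\psi_k-\psi_k\|_1\le C(2^{-n-k}+2^{k/2})$ for $-n\le k<0$. Hence $N(f)=n\|\psi\|_1+O(1)$, and $(\|\psi\|_1,1)\in\mathcal R$.

Finally, let $X$ be any regular process. Letting $n\to\infty$ in Lemma A.2 gives a point $(K,\gamma')\in\mathcal R$ with $\gamma'\le\gamma$. Thus $\gamma\ge I(K)$. ∎

## Appendix B. Proof of Theorem 3.2

Let $\beta_n=\max\{N(f):f\in V_n,\ \|f\|_2=1\}$. We first verify that

$$|\beta_n-\sigma_n|\le C,\qquad\sigma_n\ge c\sqrt n\quad\text{for large }n.\tag{15}$$

Since $w$ is square integrable, (11) gives $R(f)\le C\|f\|_2$. If $g$ is the periodization of $f\in V_n$, the sum which defines $\sigma_n$ lies between $N(f)-2R(f)$ and $N(f)$. For a general $g$, subtract its mean and average it over the dyadic intervals of length $2^{-n}$. This does not increase its $\mathbf L^2$ norm, and by (4) it changes the sum by at most $C\|g\|_1$. The first claim follows.

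By (1), there is an integer $a$ such that $\sum_{a\le k<a+1}\max_\pm|\Psi(\pm2\pi2^k)|>0$. Take $g(t)=\sum_{m=0}^{n-1}\cos(2\pi2^mt)$. For $k\in[a-m,a-m+1)$, bound $\|g\star\psi_k\|_1$ from below by its Fourier coefficients of index $\pm2^m$. All but $|a|+1$ of these unit intervals lie in $[-n,0)$, so the sum is at least $cn$. Since $\|g\|_2=\sqrt{n/2}$, this proves (15).

*Lower bound.* We use $(1+x)\ln(1+x)-x\ge x^2/(2+|x|)$, valid for $x\ge-1$. For $f\in F_n$ we have $\|f\|_\infty\le2^{n/2}\|f\|_2$, so

$$e(f)\ln2\ge\xi(\|f\|_2),\qquad\xi(x)=\frac{x^2}{2+2^{n/2}x}.$$

The function $\xi$ is convex and increasing on $[0,\infty)$. The measure of Lemma A.2 satisfies $\int\|f\|_2\,d\nu\ge nK/\beta_n$. Jensen's inequality gives $n\gamma\ln2\ge\xi(nK/\beta_n)$, and this extends to $\mathcal R$ by continuity.

*Upper bound.* Let $f$ attain $\beta_n$. For small $\delta>0$, apply Lemma A.3 to the single function $\delta f\in F_n$. It gives a point of $\mathcal R$ with

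$$K\ge\frac{\delta(\beta_n-C)}n,\qquad\gamma=\frac{\delta^2(1+o(1))}{2n\ln2}\quad\text{as }\delta\to0.$$

Since $I$ is nondecreasing, the two bounds show that for every large $n$,

$$\frac n{\beta_n^2}\le\liminf_{K\to0}\frac{2\ln2\;I(K)}{K^2}\le\limsup_{K\to0}\frac{2\ln2\;I(K)}{K^2}\le\frac n{(\beta_n-C)^2}.$$

By (15), the outer terms are bounded and their difference tends to zero. The inner terms are therefore equal, and $n/\sigma_n^2$ converges to their common value. This value is $1/(A\kappa)$, with $0<\kappa\le1$. ∎

## Appendix C. Proof of Theorem 3.3

*An entropy identity.* This step is a stationary form of Green's formula; compare [4]. Let $Y\ge0$ be ergodic with mean one. The modulus of the wavelet (9) is the Poisson kernel. With $y=2^k$, the function $u(t,y)=Y\star|\psi_k|(t)$ is thus positive and harmonic in the upper half-plane. Comparing Fourier multipliers gives $Y\star\psi_k=-y(\partial_yu+i\partial_tu)$. Hence

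$$D:=\frac{y|\nabla u|}u\in[0,1],\qquad\mathbf E(u)=1,\qquad\mathbf E(uD)=\overline SY(k).$$

Let $\Theta$ be convex and $\mathbf C^2$, with $\Theta(1)=\Theta'(1)=0$ and $\Theta''$ compactly supported in $(0,\infty)$. Set $v(y)=\mathbf E\,\Theta(u(0,y))$. Harnack's inequality bounds the derivatives of $u$ locally by a multiple of $u$, so we may differentiate under the expectation. Stationarity gives $\mathbf E\,\partial_t^2\Theta(u)=0$, and therefore

$$v''(y)=\mathbf E\big(\Theta''(u)|\nabla u|^2\big).$$

Since $\Theta$ is Lipschitz, $v(0+)=\mathbf E\,\Theta(Y)$, and $v(\infty)=0$ by the ergodic theorem. The convex function $v$ thus satisfies $v(0+)=\int_0^\infty yv''(y)\,dy$. Letting $\Theta''(x)$ increase to $1/x$, we obtain

$$\operatorname{Ent}(Y)=\int_{\mathbb R}\mathbf E(uD^2)\,dk.\tag{16}$$

*The upper boundary.* Since $D^2\le D$, (16) shows that $\gamma\le K$ on $\mathcal R$. By Theorem 3.1, $\mathcal R$ is convex and contains the segment from $(0,0)$ to $(1,1)$. It therefore has the stated form.

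*The strict inequality.* Fix $0<K<1$ and let $\Gamma=[0,1]\times[1,2]$. We claim that there is $c_K>0$ such that every positive harmonic function on the half-plane satisfies

$$\iint_\Gamma u\,(D-K)^2\,\frac{dt\,dy}y\ge c_K\iint_\Gamma u\,\frac{dt\,dy}y.$$

Otherwise, Harnack's compactness theorem gives a positive harmonic $u$ with $D=K$ on $\Gamma$. Its gradient does not vanish there, so $\ln|\nabla u|$ is harmonic. The relation $y|\nabla u|=Ku$ then gives $\Delta\ln u=\Delta\ln y=-y^{-2}$. But $\Delta\ln u=-|\nabla u|^2/u^2=-K^2y^{-2}$, which is a contradiction.

By dilation and stationarity, the integral of $\mathbf E(u(D-K)^2)$ over any unit interval of scales is at least $c_K$. Expanding the square and using (16) gives

$$\operatorname{Ent}(Y)-2K\int_j^0\overline SY(k)\,dk+K^2|j|\ge c_K(|j|-1).$$

Every $(K',\gamma)\in\mathcal R$ thus satisfies $\gamma\ge2KK'-K^2+c_K$. Taking $K'=K$ proves that $I(K)>K^2$.

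*Identification of $\kappa$.* Let $dm=dx\,dy/\pi$. Hedenmalm proves that $1-\Sigma^2$ is the density of tight hyperbolic zero packing [5, Theorem 1.4.5 and equation (1.4.2), arXiv numbering]. After optimizing over scalar multiples in the definition of this density, his theorem reads

$$\Sigma^2=\limsup_{r\to1}\frac{U(r)^2}{\ln\frac1{1-r^2}},\qquad U(r)=\sup_p\int_{|z|<r}|p|\,dm.\tag{17}$$

The supremum is over polynomials with $\int_{|z|<1}|p|^2(1-|z|^2)\,dm=1$.

Write $p(z)=\sum_{l\ge1}\sqrt{l(l+1)}\,c_lz^{l-1}$, so that the constraint becomes $\sum|c_l|^2=1$. Let $G(z)=\sum_lc_lz^l$ and $g(t)=\sqrt2\operatorname{Re}G(e^{2\pi it})$. Such functions $g$ are dense among the real unit vectors of zero mean in $\mathbf L^2(\mathbb T)$. By (9),

$$g\star\psi_k(t)=2\sqrt2\,\pi y\,zG'(z),\qquad z=e^{2\pi i(t+iy)},\quad y=2^k.$$

With $r_n=\exp(-2\pi2^{-n})$, a change of variables gives

$$\int_{-n}^\infty\|g\star\psi_k\|_1\,dk=\frac{\sqrt2}{\ln2}\int_0^{r_n}\!\!\int_0^1|G'(\rho e^{2\pi it})|\,dt\,d\rho.$$

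On the circle of radius $\rho$, Parseval's identity gives $\|p-G'\|_2\le1/2$ and $(1-\rho)\|G'\|_2\le1$. Replacing $|G'|$ by $\rho|p|$ thus changes the double integral by $O(1)$. The scales $k\ge0$ also contribute $O(1)$, by (4). Therefore

$$\sigma_n=\frac{U(r_n)}{\sqrt2\,\ln2}+O(1).$$

We have $A=1/(2\ln2)$ and $\ln\frac1{1-r_n^2}=n\ln2+O(1)$. Since $U$ is nondecreasing, (17) gives $\kappa=\Sigma^2$. Theorem 3.2 completes the proof. ∎

## Appendix D. Proof of Theorem 4.1

Let $Z(t)=X\star\psi_j(2^jt)/\overline SX(j)$ and $Y=|Z|$. Fix an integer $p\ge1$ and put $\theta=2^{B|j|/p}$. Constants may depend on $p$, but not on $j$. By (2),

$$\mathbf E|Z^{(p)}|=\frac{\mathbf E|X\star(\psi^{(p)})_j|}{\overline SX(j)}\le C\theta^p.$$

*Long averages.* For a Schwartz wavelet, (5) can be replaced by $\|g\star\psi_k\|_1\le C2^k\|g'\|$. Hence (8) holds with the kernel $2^{-|m-k|}$. Since $s<1$, (10) gives $d_m\le C2^{-sm}$ for $m\ge0$. By ergodicity, $Y_l-1=\sum_{m>l}D_m$ in mean. For $T=2^l\ge4$ with $l$ an integer, the average $\overline Y=T^{-1}\int_0^TY$ therefore satisfies

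$$\mathbf E\big(\overline Y\mathbf 1_{\overline Y>2}\big)\le2\,\mathbf E|\overline Y-1|\le CT^{-s}.\tag{18}$$

*Pointwise values.* Let $\chi$ be bounded and supported in $[-1,1]$, with integral one and vanishing moments of degrees $1,\dots,p-1$. Put $r=\theta^{-1}T^{-1/p}\le1$ and $V=|Z\star r^{-1}\chi(\cdot/r)|$. Taylor's formula gives

$$\mathbf E|Y-V|\le Cr^p\theta^p=C/T.$$

We also have

$$\sup_{1\le t\le T-1}V(t)\le\|\chi\|_\infty\,T\overline Y/r,\qquad\int_1^{T-1}V\le\|\chi\|_1\,T\overline Y.$$

Let $x_T=2\|\chi\|_\infty\theta T^{1+1/p}$. The first bound shows that $V$ can exceed $x_T$ on $[1,T-1]$ only if $\overline Y>2$. The second bound, stationarity and (18) then give

$$(T-2)\,\mathbf E(V-x_T)_+\le CT^{1-s}.$$

Thus $\mathbf E(Y-x_T)_+\le CT^{-s}$. By monotonicity in $x$,

$$\mathbf E(Y-x)_+\le C\min\big(1,(x/\theta)^{-s'}\big)\quad\text{for all }x>0,\qquad s'=\frac{sp}{p+1}.$$

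For $1<q<1+s'$, it follows that

$$1\le\mathbf E(Y^q)=q(q-1)\int_0^\infty x^{q-2}\,\mathbf E(Y-x)_+\,dx\le C_q\,\theta^{q-1}.$$

Hence $0\le\tau(q)\le(q-1)B/p$. Letting $p\to\infty$ gives $\tau(q)=0$ for $1<q<1+s$.

By (3), we then have $\operatorname{Ent}(Y)=o(|j|)$. For $0<q<1$, the inequalities $(q-1)\operatorname{Ent}(Y)\le\log_2\mathbf E(Y^q)\le0$ give $\tau(q)=0$ as well. ∎
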